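\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\avec}{{\bf a}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Optimal Width of a Boolean Threshold Decoder\\ at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with its leading constant, the width that the decoder of a Boolean
threshold autoencoder needs at every depth $L\ge 3$. For $n$ binary vectors of
dimension $D$, where $\log n\ll D\ll n$, it is
\[
(1+o(1))\max\left(D,\ \sqrt{\frac{2Dn}{(L-2)\log (Ln/D)}}\,\right).
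\]
This width is enough for every set of vectors and every perfect encoder into
$\lceil\log n\rceil$ bits. For almost all sets it is necessary, however they are
encoded into $o(D)$ bits. The depth may grow arbitrarily with $n$. We also allow
an average Hamming error $\eps D$ and a larger middle layer of size $d$. When the
square root is much larger than $D$, as it is at every constant depth, the only
effect is to replace $D$ in its numerator by $(1-H(\eps))D-d$, provided that this
difference is $\Omega(D)$. Here $H$ is the binary entropy function.

{\bf Keywords:}
Autoencoders, threshold circuits, width--depth tradeoffs, rate--distortion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An autoencoder passes its input through a narrow middle layer and then tries to
reconstruct it. If $n$ arbitrary vectors of $D$ bits are passed through
$d=\lceil\log n\rceil$ bits, then the middle layer can do little more than name
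the vector, and the vectors themselves have to be stored in the weights of the
decoder. It is natural to ask which architectures can store them.

For layered networks of Boolean threshold functions this question was studied by
Melkman et al.\ \cite{melkman} and by Akutsu and Melkman \cite{akutsu}. Between
them, these papers provide:
\begin{itemize}
\item a decoder of depth 3 and width $O(\sqrt{Dn})$, for $n>D$ \cite{akutsu};
\item a lower bound $\Omega(\sqrt{Dn/d})$ on the size of a decoder, and so on its
width at constant depth, for $d\le (D-1)/3$ \cite{akutsu};
\item a decoder of width $O(D)$, at the price of depth $n+1$ \cite{melkman};
\item slightly narrower decoders that make a small average error \cite{akutsu}.
\end{itemize}
Akutsu and Melkman ask for the gap between their bounds to be closed, and for
better approximate decoders.

Older work on threshold circuits already bears on the first question. By results
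of Nechiporuk \cite{nechiporuk} and Lupanov \cite{lupanov}, the hardest Boolean
function of $d$ variables needs $(2+o(1))\sqrt{2^d/d}$ threshold gates if
connections may skip layers. The multi-output form of Lupanov's bound, used by
Horne and Hush \cite{horne}, is $O(\sqrt{D2^d/(d-\log D)})$. Hence the order
$\sqrt{Dn/\log(n/D)}$, at a sufficiently large constant depth, should be regarded
as known. For general layered architectures, Baldi and Vershynin \cite{baldi}
found the logarithm of the number of computable functions up to a constant
factor. Vershynin \cite{vershynin} and Rajput et al.\ \cite{rajput} showed how to
memorize one-bit labels of separated points with a number of weights that is
optimal up to logarithmic factors. These results do not give the best width of a
decoder of prescribed depth.

In this paper we determine that width. For a decoder of depth $L\ge3$, put
\begin{equation}
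\cW(I)=\sqrt{\frac{2In}{(L-2)\log(Ln/D)}}\;.
\label{eq:W}
\end{equation}
We show that, whenever $D/\log n\to\infty$ and $n/D\to\infty$, the optimal width
of a perfect decoder is
\[
(1+o(1))\max(D,\cW(D))
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). At depth 3, the depth used in
\cite{akutsu}, the width $O(\sqrt{Dn})$ thus becomes
$(1+o(1))\sqrt{2Dn/\log(n/D)}$. At the other extreme, width $(1+o(1))D$ is reached
at depth $(1+o(1))n/(D\log(n/D))$, and not earlier. The second question of
\cite{akutsu} also has a sharp answer. At every constant depth, and far beyond,
an average error of $\eps D$ reduces the optimal width by the factor
$\sqrt{1-H(\eps)}$. With a middle layer of size $d$, the optimal width is
$(1+o(1))\cW((1-H(\eps))D-d)$ (Theorem~\ref{thm:approx}).

The lower bound is a counting argument. To meet it, almost every weight between
hidden layers has to store as many bits as the count permits. This is hardest
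when the width is close to $D$, because the output bits found so far then occupy
a large part of each layer, and yet the weights of the nodes that carry them
cannot be wasted. Our decoders give the same node different tasks on different
inputs, on a schedule under which the tasks do not disturb each other.

\section{Preliminaries}
\label{sec:pre}

We use the model of \cite{akutsu}. Write $[P]$ for 1 if the statement $P$ is true
and for 0 otherwise, and $\one_A$ for the indicator function of a set $A$.
Logarithms are to base 2. In a layered \emph{Boolean threshold network} (BTN),
every non-input node computes $[\avec\cdot\xvec\ge\theta]$, where $\xvec$ is the
vector of values of the preceding layer and $\avec,\theta$ are integral. No
connection skips a layer. A \emph{decoder} of \emph{depth} $L$ is such a network
with layers $0,\ldots,L$. Layer 0, the \emph{middle layer} of the autoencoder, has
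$d$ nodes, and layer $L$ has $D$ nodes. The \emph{width} is the largest size of
the \emph{hidden} layers $1,\ldots,L-1$.

Let $X_n=\{\xvec^0,\ldots,\xvec^{n-1}\}$ consist of $n$ distinct vectors of
$\{0,1\}^D$.

\begin{definition}
An \emph{encoder} is a mapping $\fvec:X_n\to\{0,1\}^d$; it is \emph{perfect} if it
is injective. Given $\fvec$, the \emph{error} of a decoder $\gvec$ is the mean,
over $i$, of the Hamming distance between $\xvec^i$ and $\gvec(\fvec(\xvec^i))$. A
decoder with error 0 is \emph{perfect}.
\end{definition}

Every encoder is computed by a BTN with one hidden layer, whose $n$ nodes
recognize the vectors $\xvec^i$. So we need not distinguish between mappings and
networks on the encoder side.

We fix a constant $\eps\in[0,1/2)$ and put $R=1-H(\eps)$. Perfect decoders are the
case $\eps=0$, $R=1$. Unless stated otherwise, $n$ tends to infinity along some
sequence, and $D,d,L$ are functions of $n$ with
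\begin{equation}
L\ge3,\qquad D/\log n\to\infty,\qquad n/D\to\infty .
\label{eq:range}
\end{equation}
We write $A\sim B$ for $A=(1+o(1))B$. If $I=\Theta(D)$, then
$(n/\cW(I))^2=\Theta((Ln/D)\log(Ln/D))$. Hence $\cW(I)=o(n)$,
$\log(n/\cW(I))\sim\frac12\log(Ln/D)$, and
\begin{equation}
(L-2)\,\cW(I)^2\log\frac{n}{\cW(I)}\sim In .
\label{eq:balance}
\end{equation}

We need the following standard facts on Hamming balls.

\begin{lemma}
\label{lem:ball}
For $\nu\ge1$, a ball of radius $\eps\nu$ contains at least a fraction
$2^{-R\nu}/(6\nu^2)$ and at most a fraction $2^{-R\nu}$ of $\{0,1\}^\nu$. The cube
can be covered by $\lceil 6\nu^3 2^{R\nu}\rceil$ such balls.
\end{lemma}
\begin{proof}
The upper bound is the usual entropy bound on binomial sums. Let
$h=\lfloor\eps\nu\rfloor$ and $\delta=\eps-h/\nu<1/\nu$. By concavity,
$H(\eps)-H(h/\nu)\le H(\delta)\le\frac1\nu\log(e\nu)$. Therefore
$\binom{\nu}{h}\ge 2^{\nu H(h/\nu)}/(\nu+1)\ge 2^{\nu H(\eps)}/(6\nu^2)$.
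With the stated number of independent uniform centers, the expected number of
uncovered points is at most $2^\nu e^{-\nu}<1$.
\end{proof}

\section{A Lower Bound on the Width of the Decoder}
\label{sec:lower}

As in \cite{akutsu}, we count what the decoders can output. We count each node
only on the $n$ points that reach it, in the manner of Baum and Haussler
\cite{baum}.

\begin{theorem}
\label{thm:lower}
Let $\gamma,\eta\in(0,1)$ be constants and let $d\le(R-\gamma)D$. For all but a
fraction $2^{-\Omega(Dn)}$ of the sets $X_n$, and for every encoder, every decoder
of depth $L$ with error at most $\eps D$ has width greater than
\[
(1-\eta)\max(RD,\ \cW(RD-d)).
\]
\end{theorem}
\begin{proof}
For $h<n$ let $\lambda(h)=(h+1)\log(en/(h+1))$. This function is increasing, and
it is $o(n)$ when $h=o(n)$. By Cover's theorem \cite{cover}, a set of at most $n$
points of $\mathbb{R}^h$ carries at most
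$2\sum_{i\le h}\binom{n-1}{i}\le\sum_{i\le h+1}\binom ni\le 2^{\lambda(h)}$
threshold functions.

Let $I=RD-d$, and let $W=\lfloor(1-\eta)\max(RD,\cW(I))\rfloor$, so that
$W\to\infty$ and $W=o(n)$. A decoder of width at most $W$ may be padded until each
hidden layer has $W$ nodes. Let $N$ be the number of lists of $n$ output vectors
that such decoders produce from lists of $n$ middle vectors.

Suppose $\cW(I)\le RD$. Specifying the $n$ values of the last hidden layer, and
then the output nodes, gives
\[
\log N\le nW+D\lambda(W)\le(1-\eta+o(1))RDn .
\]
Suppose $\cW(I)>RD$. Specifying the middle vectors, and then the values of the
nodes layer by layer, gives
\begin{equation}
\log N\le nd+W\lambda(d)+(L-2)W\lambda(W)+D\lambda(W).
\label{eq:count}
\end{equation}
Here $W\lambda(d)\le W\lambda(D)=O(D\sqrt{Dn\log(n/D)})=o(Dn)$ and
$D\lambda(W)=o(Dn)$. By \eqref{eq:balance},
$(L-2)W\lambda(W)\sim(1-\eta)^2In$. Since $I\ge\gamma D$, in both cases
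$\log N\le RDn-\Omega(Dn)$.

By Lemma~\ref{lem:ball}, each output list is within total distance $\eps Dn$ of at
most $2^{(1-R)Dn}$ lists. So at most $2^{Dn-\Omega(Dn)}$ lists can be decoded with
width $W$ and error at most $\eps D$. There are at least $2^{(D-1)n}$ lists of $n$
distinct vectors, and each set $X_n$ accounts for exactly $n!$ of them. The
theorem follows.
\end{proof}

{\bf Remarks:}
\begin{itemize}
\item The bound is asymptotically the same for all $d=o(D)$, whereas the bound of
\cite{akutsu} decreases like $1/\sqrt d$.
\item Depth 2 is of a different nature. For $L=2$ and $d=\lceil\log n\rceil$,
inequality \eqref{eq:count} shows that width $\Omega(\min(n,Dn/\log^2n))$ is
needed.
\end{itemize}

\section{Decoder with Width $(1+o(1))\max(D,\cW(RD))$}
\label{sec:upper}

Let $d=\lceil\log n\rceil$, and fix a perfect encoder. We identify a middle vector
with the integer $z$ that it represents in binary, and call the $n$ integers
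produced by the encoder the \emph{codes}. Their set $Z\subseteq\{0,\ldots,2^d-1\}$
is arbitrary. Write $x_j(z)$ for the $j$-th bit of the vector with code $z$. We
shall not use the fact that these vectors are distinct.

Every node is regarded as a function on $Z$. A function is \emph{available} in a
layer if it is an integer affine combination of the nodes of that layer. If $F$ is
available, then $[F\ge0]$ can be a node of the next layer. A \emph{linear form} is
an integer combination without a constant term. If $F$ takes its values in an
integer interval, then every integer-valued function of $F$ is a linear form in
the functions $[F\ge h]$, with $h$ in that interval. This is the technique of
telescoping sums \cite{minnick,melkman}.

The next lemma lets one node do different things on different codes.

\begin{lemma}
\label{lem:share}
Let $Z_1,\ldots,Z_p$ be disjoint subsets of $Z$. Suppose that $\one_{Z_i}$ and
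$F_i$ are available in some layer, and that $F_i$ vanishes on
$Z_1\cup\cdots\cup Z_{i-1}$, for each $i$. Then a single node of the next layer
can equal $[F_i\ge0]$ on $Z_i$ for each $i$, and 0 on all other codes.
\end{lemma}
\begin{proof}
Let $Z_{p+1}$ be the set of the other codes and $F_{p+1}=-\one_{Z_{p+1}}$. Put
$G_i=2F_i+\one_{Z_i}$, choose an integer $M>\sum_i\max|G_i|$, and take the node
$[\sum_iM^iG_i\ge0]$. On $Z_i$ the terms after the $i$-th vanish, and those before
it sum to less than $M^i$ in absolute value. Also $G_i$ is odd on $Z_i$, and is
positive exactly when $F_i\ge0$.
\end{proof}

\subsection{Storing a Table in Thresholds}
\label{sec:table}

For a large integer $k$, define
\[
s=\left\lfloor\frac{\log k-12\log\log k}{R}\right\rfloor\sim\frac{\log k}{R},
\qquad k'=k+\left\lceil\frac{k}{\log k}\right\rceil\sim k .
\]
We shall store $k$ pieces of a table, of up to $s$ bits each, in $k'$ thresholds.
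The idea of making one weight account for logarithmically many bits of a table
goes back to \cite{nechiporuk,lupanov}. We need a version in which the table is
read by a single summation.

\begin{definition}
Let $A_0,A_1,\ldots$ be finitely many nonempty finite sets of integers, called
\emph{pieces}, each lying to the left of the next, and let $V$ be their union.
Integer-valued functions $\phi_1,\ldots,\phi_{k'}$ \emph{represent}
$f:V\to\{0,1\}$ if there are integers $\theta_1,\ldots,\theta_{k'}$ and a function
$\tilde f:V\to\{0,1\}$, differing from $f$ in at most $\eps|V|$ points, such that
\[
\sum_{t=1}^{k'}[\phi_t(v)\ge\theta_t]=b+\tilde f(v)
\qquad\mbox{for all $b$ and all $v\in A_b$}.
\]
\end{definition}

We call the summands \emph{comparators}. Each piece will be assigned a comparator
that is 0 to its left, 1 to its right, and displays $\tilde f$ on it. The
information lies in the assignment.

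\begin{example}
Take the pieces $\{0,1\},\{2,3\},\{4,5\}$, the patterns $P_1=01$, $P_2=10$,
$P_3=11$, and $\phi_t(2b+i)=b+P_t(i)$ for $i=0,1$. Any concatenation of the three
patterns is represented exactly. For $f=101101$ the thresholds are $3,1,2$.
\begin{center}
\begin{tabular}{|l|cc|cc|cc|}
\hline
$v$ & 0&1&2&3&4&5\\
\hline
$[\phi_1(v)\ge3]$ & 0&0&0&0&0&1\\
$[\phi_2(v)\ge1]$ & 1&0&1&1&1&1\\
$[\phi_3(v)\ge2]$ & 0&0&1&1&1&1\\
\hline
sum minus $b$ & 1&0&1&1&0&1\\
\hline
\end{tabular}
\end{center}
\end{example}

For $0\le B<k^2$, call the set $\{Bs^2,\ldots,(B+1)s^2-1\}$ the $B$-th
\emph{block}.

\begin{lemma}
\label{lem:universal}
For large $k$ there are functions $\phi_1,\ldots,\phi_{k'}$ on the union of the
blocks with the following property. For any sequence of at most $k$ pieces, each
of size at most $s$ and contained in one block, they represent every Boolean
function on the union of the pieces.
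\end{lemma}
\begin{proof}
Independently for each $t$ and each block, choose uniformly one of the at most
$s^4$ nonempty subintervals of the block. Within the block, let $P_t$ be 0 to the
left of the subinterval, 1 to its right, and uniformly random on it. Put
$\phi_t(v)=\lfloor v/s^2\rfloor+P_t(v)$.

A \emph{request} is a pair $(A,f)$, where $A$ is a subset of a block,
$1\le|A|\le s$, and $f:A\to\{0,1\}$. There are at most $N=k^23^{s^2}$ requests.
The index $t$ \emph{serves} $(A,f)$ if its subinterval in that block runs from
$\min A$ to $\max A$, and $P_t$ differs from $f$ in at most $\eps|A|$ points of
$A$. By Lemma~\ref{lem:ball} this has probability at least
\[
p=\frac{2^{-Rs}}{6s^6}\ge\frac{\log^{12}k}{6ks^6}.
\]

Consider $h\le k$ requests whose sets are disjoint. They meet at least $h/s^2$
blocks, so a given index serves none of them with probability at most
$e^{-ph/s^2}$. If fewer than $h$ indices serve one of them, then there is a set of
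$h-1$ indices outside which no index does, and at least $k/\log k$ indices lie
outside it. So the probability that this happens for some such family is at most
\[
\sum_{h\ge1}\left(Nk'\exp\left(-\frac{pk}{s^2\log k}\right)\right)^h .
\]
This is $o(1)$, because $\ln(Nk')=O(\log^2k)$ and
$pk/(s^2\log k)=\Omega(\log^3k)$. Fix an outcome for which it does not happen.

Given pieces and a function $f$, Hall's marriage theorem assigns to the pieces
$A_b$ distinct indices serving $(A_b,f|_{A_b})$. If $t$ is assigned to a piece in
block $B$, put $\theta_t=B+1$. Then $[\phi_t(v)\ge\theta_t]$ is 0 to the left of
the piece, 1 to its right, and $P_t(v)$ on it. Choose the remaining thresholds so
large that their comparators are 0.
\end{proof}

A narrow decoder has no room to evaluate arbitrary functions $\phi_t$. For such
decoders we use simpler functions, which depend on the data.

\begin{lemma}
\label{lem:mask}
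Let $k$ be large and $A_b=\{bs,\ldots,bs+s-1\}$ for $0\le b<k$. Given at most
$k^6$ Boolean functions on $\{0,\ldots,ks-1\}$, there is a map $\chi$ taking at
most $2s$ values, and there are functions
$\phi_t(v)=\lfloor v/s\rfloor+P_t(\chi(v))$, $1\le t\le k'$, that represent all of
them.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ball} there are a set $\cC\subseteq\{0,1\}^s$ of size
$O(k/\log^9k)$ and a map $Q:\{0,1\}^s\to\cC$ that changes each word in at most
$\eps s$ places. For $c\in\cC$ put
\[
p_c=2^{-s}|Q^{-1}(c)|,\qquad
\mu_c=\lceil(1+\delta)kp_c+\log^3k\rceil,\qquad
\mbox{where }\delta=\frac1{2\log k}.
\]
Since $\sum_c\mu_c\le k'$, we can label the indices $t$ by words of $\cC$ so that
each $c$ is used at least $\mu_c$ times.

Choose independent uniform words $\rho_0,\ldots,\rho_{k-1}\in\{0,1\}^s$. For one
of the given functions $f$, let $f_b$ be its word of values on $A_b$. The number
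of $b$ with $Q(f_b\oplus\rho_b)=c$ is binomial with mean $kp_c$. As
$e^\delta-1\le\delta+\delta^2$, it exceeds $\mu_c$ with probability at most
\[
\exp(kp_c(e^\delta-1)-\delta\mu_c)\le\exp(-\tfrac12\log^2k).
\]
There are at most $k^7$ pairs $(f,c)$, so we can fix the $\rho_b$ such that this
never occurs.

For $0\le i<s$ let $\chi(bs+i)=(i,\rho_{b,i})$. If $t$ has label $c$, let
$P_t(i,\alpha)=c_i\oplus\alpha$. Given $f$, assign to the pieces $A_b$ distinct
indices $t$ with label $Q(f_b\oplus\rho_b)$, and put $\theta_t=b+1$. The
comparator is 0 to the left of $A_b$ and 1 to its right. On $A_b$ it displays
$Q(f_b\oplus\rho_b)\oplus\rho_b$, which is within $\eps s$ of $f_b$. The remaining
comparators are made 0 as before.
\end{proof}

\subsection{Case of Constant Depth}
\label{sec:constant}

Let $L$ be constant and $W=\cW(RD)$, so that $W/D\to\infty$. We divide the codes
into $L-2$ groups and let layers $g$ and $g+1$ decode group $g$. Dividing the data
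among pairs of layers is an idea from \cite{baldi,vershynin}. Here the pairs
overlap, and each of them uses almost all the nodes of both of its layers.

Put $k=\lceil W/D\rceil$. Then $\log k\sim\frac12\log(Ln/D)$, and therefore
\[
Dk'+k\sim W,\qquad \frac{n}{ks}\sim(L-2)W .
\]
Let $\omega$ be the largest power of two not exceeding $\min(\log k,(D/s)^{1/3})$.
It tends to infinity, because $s=O(\log n)$. Let $m$ be the power of two with
$\omega ks\le m<2\omega ks$. Then $m\le k^2$ and $\omega(m+d)=o(W)$.

\paragraph{Rows and groups.}
Cut $\{0,\ldots,2^d-1\}$ into $\omega$ equal intervals, called \emph{zones}, and
cut these into \emph{segments} of length $m$. The \emph{position} of a code is
$v=z\bmod m$. In each segment, cut the positions of the codes, from left to right
and block by block, into pieces of size $s$, with at most one smaller piece per
block. Collect the pieces of the segment into \emph{rows} of $k$ consecutive
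pieces, with at most one shorter row.

A segment with $\nu$ codes has at most $\nu/(ks)+2m/(ks^2)+1$ rows, and there are
at most $2n/m$ segments. The total number of rows is thus at most
\[
\frac{n}{ks}\left(1+\frac4s+\frac2\omega\right)\sim(L-2)W .
\]
In the same way, one zone has $O(n/(\omega ks))=o(W)$ rows. So we can divide $Z$,
from left to right and along boundaries of zones, into groups
$Z_1,\ldots,Z_{L-2}$, each with at most $(1+o(1))W$ rows. Put
$Z_0=Z_{L-1}=\emptyset$. Let $u=u(z)$ be the number of the row of $z$ within its
group, counted from the left.

Apply Lemma~\ref{lem:universal} to each row and each coordinate $j$, always with
the same $\phi_t$. On each group we obtain thresholds $\theta_{j,t}(u)$ such that
\begin{equation}
y_j=\sum_{t=1}^{k'}[\phi_t(v)\ge\theta_{j,t}(u)]-\sum_{b=1}^{k-1}[v\ge\alpha_b(u)]
\label{eq:read}
\end{equation}
is 0 or 1. Here $\alpha_b(u)$ is the least element of piece $b$ of row $u$, or $m$
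if there is no such piece. The function $y_j$ differs from $x_j$ on at most
$\eps n$ codes. Over all $j$, formula \eqref{eq:read} involves fewer than $Dk'+k$
comparators, each of the form $[\psi(v)\ge\theta(u)]$.

The network that computes the $y_j$ has three kinds of nodes.

\paragraph{Control nodes.}
For each zone, layer 1 contains the products of its indicator with the $d$ bits of
$z$ and with the $m$ functions $[v=v_0]$. These are conjunctions of literals,
hence threshold functions. They are copied through all hidden layers. So
$\one_{Z_g}z$ and $\one_{Z_g}\psi(v)$ are available in every hidden layer, for
every $g$ and every integer-valued $\psi$.

\paragraph{Working nodes.}
Each hidden layer $\ell$ has $(1+o(1))W$ working nodes, which behave as follows.
\begin{itemize}
\item On $Z_\ell$, node $h$ equals $[z\le\tau_h]$, where $\tau_h$ is the largest
code in row $h$ of $Z_\ell$, or $-1$ if there is no such row. Thus every
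integer-valued function of $u$ agrees on $Z_\ell$ with a linear form in these
nodes.
\item On $Z_{\ell-1}$, the nodes are the comparators of \eqref{eq:read}. For
surplus nodes we take $\psi=0$ and $\theta=1$.
\item On all other codes they are 0.
\end{itemize}
For $\ell=1$ the node $[z\le\tau_h]$ does this, because $Z_1$ is the leftmost
group. For $\ell\ge2$, let $\Theta$ be the linear form in the working nodes of
layer $\ell-1$ that equals $\theta(u)$ on $Z_{\ell-1}$. Apply
Lemma~\ref{lem:share} to the sets $Z_\ell,Z_{\ell-1}$, in this order, with
\[
F_1=\one_{Z_\ell}(\tau_h-z),\qquad F_2=\one_{Z_{\ell-1}}\psi(v)-\Theta .
\]
The function $F_2$ vanishes on $Z_\ell$, since the working nodes of layer $\ell-1$
do.

\paragraph{Result nodes.}
Each layer $\ell=3,\ldots,L$ has $D$ result nodes, of which the $j$-th equals
$y_j$ on $Z_1\cup\cdots\cup Z_{\ell-2}$ and 0 elsewhere. To obtain it, apply
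Lemma~\ref{lem:share} to $Z_{\ell-2}$ and $Z'=Z_1\cup\cdots\cup Z_{\ell-3}$. Let
$F_1$ be the right side of \eqref{eq:read}, read from the working nodes of layer
$\ell-1$, minus 1. Let $F_2$ be the $j$-th result node of layer $\ell-1$ minus
$\one_{Z'}$; for $\ell=3$ this second set is omitted. The result nodes of layer
$L$ are the outputs.

This decoder has depth $L$, error at most $\eps D$, and width
$(1+o(1))W+D+\omega(m+d)\sim W$.

\subsection{Case of Unbounded Depth}
\label{sec:deep}

Now let $L\to\infty$ and $W=\max(D,\cW(RD))$. The previous construction is no
longer adequate. Its result nodes need not be negligible, and with $L-2$ groups
the rows may be too short for a weight to store $\log(n/W)$ bits. We use instead a
constant number of groups, which pass through a pipeline.

The function $w^2\log(n/w)$ increases for $w\le n/2$, so \eqref{eq:balance} gives
\begin{equation}
\frac{RDn}{W^2\log(n/W)}\le(1+o(1))L .
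\label{eq:budget}
\end{equation}
Fix an integer $K\ge3$; implied constants may depend on it. Put
\[
a=\left\lceil\frac{W}{K-2}\right\rceil,\qquad
D'=\left\lceil\frac{D}{K-2}\right\rceil\le a,\qquad \Gamma=2K^3 .
\]
After adding dummy coordinates, which are not output, divide the coordinates into
\emph{parts} $1,\ldots,K-2$ of size $D'$. Since $n/a\to\infty$ and consecutive
values of $ks$ have ratio tending to 1, we can choose $k$ so that $m=ks$ satisfies
$n\le a\Gamma m\sim n$. Then $\log k\sim\log(n/W)$.

Let $z_0<\cdots<z_{n-1}$ be the codes, and put $z_i=2^d$ for $i\ge n$. For the
code $z=z_i$, define $u,g,v,b$ by
\[
i=(u\Gamma+g)m+v,\quad 0\le u<a,\quad 0\le g<\Gamma,\quad 0\le v<m,\quad
b=\lfloor v/s\rfloor .
\]
The \emph{group} $Z_g$ consists of the codes with a given $g$. Assign the zero
vector to the unused indices $i\ge n$. Each triple $(u,g,j)$ then defines a
Boolean function of $v$, and there are at most $n^2$ triples.

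We represent these functions on the pieces $\{bs,\ldots,bs+s-1\}$. If $k>n^{1/3}$
we use Lemma~\ref{lem:mask}. Otherwise we use Lemma~\ref{lem:universal} and put
$\chi(v)=v$; in that case $m=O(n^{1/3}\log n)$ and $W=\Theta(n/m)$. In both cases
$\chi$ takes $o(W)$ values, and $\phi_t(v)-b$ is a function of $\chi(v)$. On each
group we have thresholds with
\begin{equation}
\sum_{t=1}^{k'}[\phi_t(v)\ge\theta_{j,t}(u)]=b+y_j,\qquad y_j\in\{0,1\},
\label{eq:read2}
\end{equation}
and $y_j$ differs from $x_j$ on at most $\eps a\Gamma m=(1+o(1))\eps n$ codes in
all.

\paragraph{Batches and runs.}
List the $D'k'$ comparators of a part in lexicographic order of $(j,t)$. Cut the
list into $T=\lceil D'k'/a\rceil$ \emph{batches} of at most $a$ consecutive
comparators. A \emph{run} is the set of all comparators of one batch with the same
$j$. A batch has at most $a/k'$ runs of full size $k'$, and at most two shorter
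runs. Let $\Sigma_J(z)$ be the sum of the comparators of a run $J$.

We want $\Sigma_J$ to be nearly determined by $b$. Put
$\sigma=\lceil\sqrt a\,\rceil$, $\bar b=\lfloor\sigma b/k'\rfloor$, and
$c_J=2\lfloor|J|\bar b/(2\sigma)\rfloor$. Before forming the batches, renumber the
indices $t$ by a uniformly random permutation. For fixed $z$ and $J$, the sum
$\Sigma_J(z)$ is then hypergeometric, with mean $|J|(b+y_j)/k'$ by
\eqref{eq:read2}. This mean is within $\sqrt a+3$ of $c_J$. By Hoeffding's
inequality for sampling without replacement \cite{hoeffding}, a deviation of at
least $\tau$ from the mean has probability at most $2e^{-2\tau^2/|J|}$. For
$\tau=\sqrt{2a\ln n}$ this is at most $2n^{-4}$, and there are at most $n^3$ pairs
$(z,J)$. So we can fix a numbering for which
\begin{equation}
|\Sigma_J-c_J|\le\Delta:=\sqrt{2a\ln n}+\sqrt a+3=o(W)
\qquad\mbox{for all $z$ and $J$}.
\label{eq:conc}
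\end{equation}

\paragraph{Control nodes.}
For each group, the control nodes are $\one_{Z_g}$ and its products with the bits
of $z$, with the bits of $b$, with the indicators of the values of $\chi(v)$, and
with the indicators of the values of $\bar b$. There are $o(W)$ of them. They make
the products of $\one_{Z_g}$ with $z$, $b$, $b\bmod2$, $\phi_t(v)$ and $c_J$
available.

The first layers compute these nodes by a multi-layer form of the encoder of
\cite{melkman}. Layer 1 contains the bits of $z$ and the \emph{address}, by which
we mean the $a$ values
\[
[u\ge h]=[z\ge z_{h\Gamma m}],\qquad 0\le h<a .
\]
Both are copied forward during this phase. Every integer-valued function of $u$ is
a linear form in the address. Let $\xi=gm+v$. For $1\le h<\Gamma m$ we have
$[\xi\ge h]=[z\ge z_{u\Gamma m+h}]$, so this function can be a node. Place those
with $(c-1)a<h\le ca$ in layer $c+1$. For a Boolean function $F$ of $\xi$,
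\[
F(\min(\xi,ca))=F(\min(\xi,(c-1)a))+\sum_h(F(h)-F(h-1))[\xi\ge h],
\]
where the sum is over these same $h$. By induction on $c$, one node of layer $c+2$
can hold $F(\min(\xi,ca))$, and in the end one node holds $F(\xi)$. This yields
all control nodes except the products with the bits of $z$, which take one more
layer.

The phase has width $2a+o(W)$. By \eqref{eq:budget}, its depth is
\[
O(1+\Gamma m/a)=O(1+n/W^2)=O(1+(L\log n)/D)=o(L).
\]
From then on the control nodes are copied through all hidden layers.

\paragraph{The schedule.}
Every later hidden layer contains $K$ \emph{banks} of $a$ nodes, numbered modulo
$K$. The main phase consists of \emph{epochs} $1,\ldots,K^2+K$, each of which has
layers numbered $0,\ldots,2T+2$. Identify the $\Gamma$ groups with the triples
$(q,r,\kappa)$, where $q$ is a residue modulo $K$, $0\le r<K^2$, and
$\kappa\in\{0,1\}$. The group $(q,r,\kappa)$ works on part $i$ during epoch $r+i$,
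for $i=1,\ldots,K-2$. On its codes, the banks have the following values in that
epoch.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Bank & Values\\
\hline
$q$ & batch $c$ of part $i$ in layer $2c-1+\kappa$, for $1\le c\le T$\\
$q+1,\ldots,q+i-1$ & the bits $y_j$ of parts $1,\ldots,i-1$, respectively\\
$q+i$ & each $y_j$ of part $i$, from the second layer after its last run\\
$q+i+1$ & the address\\
\hline
\end{tabular}
\end{center}
All values not listed are 0. Before epoch $r+1$ all banks are 0 on the group.
After epoch $r+K-2$, banks $q+1,\ldots,q+K-2$ keep the parts, and the other two are
0. We now show, by induction on the layers, that this schedule can be realized.

\paragraph{From comparators to output bits.}
Each group has some \emph{private} nodes, which vanish outside the group;
Lemma~\ref{lem:share} with $p=1$ provides such nodes. Fix a group $Z_g$ and a
coordinate $j$, with runs $J_1,\ldots,J_p$. These occur in bank $q$ at intervals
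of two layers.

If $p=1$, a private node in the layer after $J_1$ takes the value
$[\Sigma_{J_1}-b\ge1]=y_j$. If $p>1$, define
\[
\pi_0=b\bmod2,\qquad E_h=\pi_{h-1}+\Sigma_{J_h}-c_{J_h},\qquad \pi_h=E_h\bmod2 .
\]
Each $c_J$ is even, so $\pi_p=y_j$ by \eqref{eq:read2}. Suppose that
$\one_{Z_g}\pi_{h-1}$ is available in the layer of $J_h$, as it is for $h=1$. Then
$E_h$ agrees on $Z_g$ with an available function, and $|E_h|\le\Delta+1$ by
\eqref{eq:conc}. By telescoping, $\one_{Z_g}\pi_h$ is a linear form in $O(\Delta)$
private nodes of the next layer. If $h<p$, one more private node holds it in the
layer after that, which is the layer of $J_{h+1}$.

In either case $\one_{Z_g}y_j$ is available one layer after the last run, and so
by layer $2T+1$ of the epoch. A layer needs $O(\Gamma(a/k'+\Delta))=o(W)$ private
nodes.

\paragraph{The bank nodes.}
Consider one node of bank $q$ in some layer of the main phase. On each group $Z_g$
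the schedule gives it one of three tasks. Each task has the form $[F\ge0]$, with
$F$ available in the preceding layer.
\begin{itemize}
\item \emph{Compare.} The group has first component $q$ and is working on some
part $i$. Here $F=\one_{Z_g}\phi_t(v)-\Theta$, where $\Theta$ is the linear form
in bank $q+i+1$ that equals $\theta_{j,t}(u)$ on $Z_g$.
\item \emph{Keep} a stored output bit. Merge all groups with this task into one
set $Z'$. Here $F$ is the corresponding node of the preceding layer minus
$\one_{Z'}$.
\item \emph{Set} the node to 0, to a bit of the address, or to a new output bit.
Here $F$ is $-\one_{Z_g}$, $\one_{Z_g}(z-z_{h\Gamma m})$, or $\one_{Z_g}(y_j-1)$.
\end{itemize}
The comparing groups have the same $q$. They also have the same $\kappa$, which is
determined by the parity of the layer. Hence they have different $r$, and so work
on different parts. List them in increasing order of $i$, then list $Z'$, and then
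the setting groups.

We check the hypothesis of Lemma~\ref{lem:share} for this order. On a comparing
group working on part $i'<i$, only banks $q,\ldots,q+i'+1$ can be nonzero. Bank
$q+i+1$ is not among them, because $i'+1<i+1\le K-1$. So the function $F$ of part
$i$ vanishes on that group. Next, on a comparing group, bank $q$ is 0 in the
preceding layer, so the function $F$ of $Z'$ vanishes there. Finally, the function
$F$ of a setting group vanishes outside that group. Thus one node performs all the
tasks.

\paragraph{The output.}
After the last epoch, part $i$ lies in bank $q+i$ on the groups with first
component $q$. We move it to bank $i$. In one layer we can transfer a bank to an
empty bank on the set $Z''$ of codes with a given $q$, leaving the other codes
unaffected. Indeed, let $\zeta$ be a source node and $\zeta'$ its target, so that
$\zeta'=0$ on $Z''$. Their new values are
\[
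[\zeta-\one_{Z''}\ge1]\qquad\mbox{and}\qquad[2\zeta'+\zeta+\one_{Z''}\ge2].
\]
There is always an empty bank. Each part therefore reaches its place in at most
two moves, the first of which vacates that place. After at most $2K^2$ layers the
parts are in the same banks for all groups, and the output layer copies them.

\paragraph{Width and depth.}
The width is $Ka+o(W)=(\frac{K}{K-2}+o(1))W$. The depth is
$2(K^2+K)D'k'/a+o(L)$. Now
\[
\frac{D'}{a}\sim\frac DW,\qquad
k'\sim\frac{n}{a\Gamma s}\sim\frac{(K-2)Rn}{2K^3W\log(n/W)} .
\]
By \eqref{eq:budget} the depth is therefore at most
$(\frac{(K+1)(K-2)}{K^2}+o(1))L$, which is less than $L$ for large $n$. Copying
layers bring it to exactly $L$.

The error is at most $(1+o(1))\eps D$, which is 0 if $\eps=0$. If $\eps>0$, we run
the construction with a slightly smaller constant in place of $\eps$; this changes
$R$ by as little as we please. Since $K$ is arbitrary, for each constant $\eta>0$
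and all large $n$ we obtain error at most $\eps D$ and width at most $(1+\eta)W$.

Every sequence of parameters has a subsequence on which $L$ is constant or tends
to infinity. So the bound $(1+\eta)\max(D,\cW(RD))$ cannot fail for infinitely
many $n$, and Sections~\ref{sec:constant} and~\ref{sec:deep} together prove the
following theorem.

\begin{theorem}
\label{thm:upper}
Assume \eqref{eq:range}. For every $X_n$ and every perfect encoder with
$d=\lceil\log n\rceil$, there is a decoder of depth $L$ with error at most
$\eps D$ and width at most
\[
(1+o(1))\max\left(D,\ \sqrt{\frac{2(1-H(\eps))Dn}{(L-2)\log(Ln/D)}}\,\right).
\]
\end{theorem}

For $\eps=0$ the decoder is perfect, and by Theorem~\ref{thm:lower} its width is
asymptotically optimal at every depth. The two terms of the maximum meet at
$L\sim n/(D\log(n/D))$, where $\log(Ln/D)\sim2\log(n/D)$. Since $\cW$ decreases
with $L$, we obtain the following improvement on the depth $n+1$ of
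\cite{melkman}.

\begin{corollary}
Let $D/\log n\to\infty$ and $n/D\to\infty$. Every perfect encoder with
$d=\lceil\log n\rceil$ has a perfect decoder of width $(1+o(1))D$ and depth
$(1+o(1))n/(D\log(n/D))$. For almost all $X_n$, no depth permits a width smaller
by a constant factor, and width $(1+o(1))D$ does not permit a depth smaller by a
constant factor.
\end{corollary}

If we give up the leading constant, the assumptions on the growth of $D$ can be
dropped.

\begin{corollary}
\label{cor:all}
For all $n\ge D$ and $L\ge3$, every perfect encoder with $d=\lceil\log n\rceil$
has a perfect decoder of depth $L$ and width
$O(D+\sqrt{Dn/(L\log(Ln/D))}\,)$, where the implied constant is absolute.
\end{corollary}
\begin{proof}
There is a constant $C$ such that width $2\max(D,\cW(D))$ suffices whenever
$C\log n\le D\le n/C$. Otherwise a sequence of counterexamples would satisfy
\eqref{eq:range} and contradict Theorem~\ref{thm:upper}. If $D>n/C$, or if $n$ is
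bounded, use one hidden node for each code, followed by disjunctions and copies;
the width is $n=O(D)$. If $D<C\log n$ and $n$ is large, pad the vectors to
$\lceil C\log n\rceil$ coordinates. As $D\ge\log n$, this changes the bound by at
most a constant factor.
\end{proof}

\section{Approximate Decoders}
\label{sec:approx}

For $d=\lceil\log n\rceil$, Theorems~\ref{thm:lower} and~\ref{thm:upper} already
match whenever $\cW(RD)\ge D$. In that range an error of $\eps D$ saves the factor
$\sqrt{1-H(\eps)}$ in width, and no more. For example, the first approximate
decoder of \cite{akutsu} has error about $D/24$ and width at least $n/3$. At depth
3, the optimal width for that error is about $0.866\sqrt{2Dn/\log(n/D)}$.

We now let the middle layer be larger, so that it can carry a part of the data.
Suppose that $\lceil\log n\rceil\le d\le(R-\gamma)D$ for a constant $\gamma>0$,
and that $\cW(D)/D\to\infty$. Let the integer $\nu$ tend to infinity so slowly
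that $\nu=o(D)$ and $2^\nu D=o(\cW(D))$. By Lemma~\ref{lem:ball}, $\{0,1\}^\nu$
has a covering by balls of radius $\eps\nu$ whose centers can be numbered with
$\mu\sim R\nu$ bits. Put
\[
p=\left\lfloor\frac{d-\lceil\log n\rceil}{\mu}\right\rfloor,\qquad D_1=D-p\nu .
\]
Then $p\nu=d/R+o(D)$. Hence $RD_1\sim RD-d$ and $D_1=\Theta(D)$.

The encoder cuts the first $p\nu$ coordinates of $\xvec^i$ into $p$ words of
length $\nu$. It outputs the index $i$ and, for each word, the number of a center
within distance $\eps\nu$ of it. Any remaining middle nodes are 0.

The decoder consists of two networks side by side. The first recognizes the
numbers of the centers in layer 1, obtains their bits as disjunctions in layer 2,
and then copies them. Its width is at most $2^\nu D=o(\cW(D))$, and its error is
at most $\eps p\nu$. The second recovers the last $D_1$ coordinates from $i$, with
error at most $\eps D_1$, by the construction of Section~\ref{sec:upper}; recall
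that this does not require distinct vectors. Since $\log(Ln/D_1)\sim\log(Ln/D)$,
its width is at most $(1+o(1))\cW(RD-d)$. Together with Theorem~\ref{thm:lower},
this gives the following result.

\begin{theorem}
\label{thm:approx}
Assume \eqref{eq:range} and $\cW(D)/D\to\infty$; the latter holds for every
constant $L$. Let $\lceil\log n\rceil\le d\le(1-H(\eps)-\gamma)D$ for a constant
$\gamma>0$. Then every $X_n$ has an encoder into $d$ bits and a decoder of depth
$L$ with error at most $\eps D$ and width
\[
(1+o(1))\sqrt{\frac{2\,\big((1-H(\eps))D-d\big)\,n}{(L-2)\log(Ln/D)}}\;.
\]
For almost all $X_n$ this width is asymptotically optimal.
\end{theorem}

The quantity $1-H(\eps)$ is Shannon's rate--distortion function of a uniform bit.
It appears in the same role in Pippenger's work on the approximation of Boolean
functions by circuits of bounded fan-in \cite{pippenger}.

\section{Concluding Remarks}

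We have determined the asymptotically optimal width of a perfect decoder at every
depth $L\ge3$ when $\log n\ll D\ll n$. For decoders much wider than $D$ we have
also determined its dependence on the error and on the size of the middle layer.

Some cases remain open. When $\eps>0$ and $\cW(RD)<D$, our bounds for
$d=\lceil\log n\rceil$ differ by a factor of up to $1/R$. We have not found the
leading constant when $d$ and the width are both of order $D$, nor when
$D=\Theta(\log n)$ or $D=\Theta(n)$. Finally, our decoders use large integer
weights, and it would be interesting to know how the tradeoff changes when the
weights are bounded.

\end{document}
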